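# Identifying Additive Nonlinear Cyclic Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyttinen, Eberhardt and Hoyer proved that a set of experiments identifies a linear causal model with feedback and latent confounding exactly when it satisfies their pair condition and covariance condition. We replace every edge coefficient by an unknown continuously differentiable function. For Gaussian disturbances with arbitrary correlations, we give a necessary and sufficient condition for identifiability that applies to every such model and every set of experiments. It needs no faithfulness, genericity or growth assumption, and it reduces to the earlier theorem when the edges are linear. In particular, the logarithmically many experiments that identify linear models also identify all of these nonlinear ones. The proof rests on a rigidity result: two additive diffeomorphisms that turn the same distribution into a standard normal one differ by an orthogonal matrix. We also show that the pair and covariance conditions remain necessary and sufficient for two families in which both the edges and the disturbance distribution are nonparametric.

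**Keywords:** causality, randomized experiments, additive models, latent confounders, cycles, identifiability

## 1. Introduction

Many systems studied by experiment combine three difficulties. Their components regulate each other in loops, some common causes go unmeasured, and responses bend or saturate. Since only a few of the possible joint interventions can be carried out, one would like to know which of them are enough to determine the system.

For linear systems the answer is due to Hyttinen et al. (2012, Corollary 16). A weakly stable linear model without self-loops is determined by its experimental covariance matrices if and only if two conditions hold. For each ordered pair of variables, some experiment must randomize the first and leave the second alone (the *pair condition*). For each unordered pair, some experiment must leave both alone (the *covariance condition*). For $n$ variables, $\log_2 n+O(\log\log n)$ experiments achieve this (Spencer, 1970; Hyttinen et al., 2013). The authors closed by asking how far the pair condition reaches beyond linearity, having established it for acyclic noisy-or models (Hyttinen et al., 2011).

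Nonlinear results that allow confounding mostly assume acyclicity. Saengkyongam and Silva (2020) identify joint effects from single-variable interventions under correlated Gaussian noise. Elahi et al. (2024) study how few interventions identify average effects, Kekić et al. (2025) treat an additive outcome mechanism, and Li et al. (2024) obtain generic identification for mechanisms of sublinear growth. With feedback, Mooij et al. (2011) prove generic identifiability for two variables with independent Gaussian noise. Sethuraman and Fekri (2025) allow feedback, confounding and nonlinearity together. Under faithfulness they recover the graph up to interventional Markov equivalence, and they leave open which intervention targets give exact recovery. The econometric theory of Matzkin (2008) and Berry and Haile (2018) relies on instruments with known exclusion restrictions, which are not available here.

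We consider models in which the parents of a variable contribute additively, each through its own unknown function. These are the causal additive models of Bühlmann et al. (2014), with cycles and confounding allowed. For Gaussian disturbances we characterize identifiability model by model (Corollary 9). The pair condition is always enough to identify the edges, and we determine exactly when nonlinearity makes part of it unnecessary. We then extend the sufficiency of the two original conditions to non-Gaussian disturbances (Theorem 12).

The closest precedent for our main lemma is due to Rothenhäusler et al. (2018). They show that equivalent *acyclic* additive Gaussian models have standardized residuals related by a constant orthogonal matrix. In their setting the Jacobian determinant is constant. With feedback it is an unknown function of the variables, and most of our work goes into showing that it cannot conceal a change in the edges.

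Section 2 defines the model. Section 3 gives the identifiability results, and Section 4 gives a recovery procedure for moderate feedback. Sections 5 and 6 contain extensions and conclusions. The longer proofs are in the appendices.

## 2. Model

We first describe the unmanipulated system (Section 2.1) and then the experiments (Section 2.2).

### 2.1 Additive Cyclic Model with Latent Variables

The observed variables are indexed by $\mathcal V=\{1,\dots,n\}$, with $n\ge2$.

**Definition 1 (Additive Cyclic Model with Latent Variables)** *A model consists of the equations*

$$x_j:=\sum_{i\ne j}f_{ji}(x_i)+e_j,\qquad j\in\mathcal V, \tag{1}$$

*and a distribution for $\mathbf e$. Each edge function $f_{ji}:\mathbb R\to\mathbb R$ is $C^1$ with $f_{ji}(0)=0$. The disturbance $\mathbf e$ has mean $\mu$ and a positive-definite covariance matrix $\Sigma$. The model is* Gaussian *if $\mathbf e$ is.*

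An edge is absent when $f_{ji}=0$. Latent confounding appears as dependence among the disturbances, with no restriction on its pattern. The linear model is the case $f_{ji}(t)=b_{ji}t$.

Define the residual map $F:\mathbb R^n\to\mathbb R^n$ by

$$F_j(\mathbf x)=x_j-\sum_{i\ne j}f_{ji}(x_i),$$

so that an equilibrium solves $F(\mathbf x)=\mathbf e$. We call a map *additive* if, like $F$, it is a sum of vector-valued functions of one coordinate each.

### 2.2 Experiments

An experiment $\mathcal E_k=(\mathcal J_k,\mathcal U_k)$ splits $\mathcal V$ into intervened and passively observed variables. The intervened variables are set to a random vector $\mathbf c$ that is independent of $\mathbf e$ and has full support. Dropping the index $k$, the other variables $\mathbf y=\mathbf x_{\mathcal U}$ solve

$$F_{\mathcal U}(\mathbf c,\mathbf y)=\mathbf e_{\mathcal U}. \tag{2}$$

Fix a set of experiments $\{\mathcal E_k\}_{k=1,\dots,K}$. Experiments with $\mathcal U=\emptyset$ are uninformative and can be discarded.

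**Definition 2 (Solvability)** *A model is* solvable *if $\mathbf y\mapsto F_{\mathcal U}(\mathbf 0,\mathbf y)$ is a $C^1$ diffeomorphism of $\mathbb R^{\mathcal U}$ for $\mathcal U=\mathcal V$ and for each $\mathcal U=\mathcal U_k$.*

All models below are solvable. Changing $\mathbf c$ only translates this map, so Equation 2 then always has a unique solution. Acyclic models are solvable. For linear models, solvability says that $I-B$ and each $I-B_{\mathcal U_k\mathcal U_k}$ are invertible. It therefore follows from weak stability, which asks this of every principal submatrix of $I-B$.

Let $P_k^{\mathbf c}$ be the distribution of $\mathbf y$ for a fixed $\mathbf c$. It is weakly continuous in $\mathbf c$, so the distribution of the data in $\mathcal E_k$ determines it for every $\mathbf c$. Two models are *indistinguishable* if they have the same $P_k^{\mathbf c}$ for all $k$ and $\mathbf c$. A model is *identifiable* within a family if every indistinguishable member of that family has the same edge functions, $\mu$ and $\Sigma$. A tilde marks the quantities of a competing model.

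**Definition 3 (Pair and Covariance Conditions; Hyttinen et al., 2012)** *The* pair condition *holds for $(i,j)$, $i\neq j$, if $i\in\mathcal J_k$ and $j\in\mathcal U_k$ for some $k$. The* covariance condition *holds for $\{i,j\}$, where $i=j$ is allowed, if $i,j\in\mathcal U_k$ for some $k$.*

When no pair is named, the condition is meant for all pairs.

## 3. Identifiability

For Gaussian models we derive a condition that is sufficient (Section 3.1) and necessary (Section 3.2). Section 3.3 treats other disturbances.

### 3.1 Sufficiency

Multiplying both sides of Equation 2 by an invertible matrix does not change its solution. For linear models, this is all the ambiguity that an experiment leaves. For nonlinear models one might fear much more, because in two or more dimensions the normal distribution is preserved by an infinite-dimensional group of diffeomorphisms. The next lemma shows that none of its nonlinear elements relates two additive maps.

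**Lemma 4 (Gaussian Rigidity)** *Let $Z$ and $\tilde Z$ be additive $C^1$ diffeomorphisms of $\mathbb R^m$. Suppose that $Z(\mathbf x)$ and $\tilde Z(\mathbf x)$ are both standard normal for some random vector $\mathbf x$. Then $\tilde Z=OZ$ for a constant orthogonal matrix $O$.*

The proof is in Appendices A and B. The lemma tells us exactly what each experiment reveals.

**Lemma 5 (Indistinguishable Models)** *Two Gaussian models are indistinguishable if and only if, for each performed experiment, there is an invertible matrix $R$ such that*

$$\tilde F_{\mathcal U}=RF_{\mathcal U}\ \text{ on }\mathbb R^n,\qquad \tilde\mu_{\mathcal U}=R\mu_{\mathcal U},\qquad \tilde\Sigma_{\mathcal U\mathcal U}=R\Sigma_{\mathcal U\mathcal U}R^T. \tag{3}$$

**Proof** Equations 2 and 3 give indistinguishability. Conversely, fix $\mathbf c$ and apply Lemma 4 to $\mathbf y\mapsto\Sigma_{\mathcal U\mathcal U}^{-1/2}(F_{\mathcal U}(\mathbf c,\mathbf y)-\mu_{\mathcal U})$ and its counterpart. This gives

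$$\tilde F_{\mathcal U}(\mathbf c,\mathbf y)-\tilde\mu_{\mathcal U}=R(\mathbf c)\big(F_{\mathcal U}(\mathbf c,\mathbf y)-\mu_{\mathcal U}\big)$$

with $R(\mathbf c)$ invertible. The Jacobians in $\mathbf y$ are invertible and do not depend on $\mathbf c$, so $R$ is constant. Evaluating at $\mathbf x=\mathbf 0$ gives the relation between the means, and hence between the maps. Taking covariances gives the last relation. ∎

To combine experiments, let

$$\mathcal I_j=\{i\ne j:\text{ the pair condition fails for }(i,j)\}.$$

These are the other variables that are passively observed whenever $x_j$ is.

**Definition 6 (Nonlinear Pair Condition)** *A model and a set of experiments satisfy the* nonlinear pair condition *at $j$ if the $1+|\mathcal I_j|$ functions*

$$t\mapsto t\qquad\text{and}\qquad t\mapsto f_{ij}(t),\quad i\in\mathcal I_j,$$

*are linearly independent.*

Note that this involves the edges *out of* $x_j$. Under the pair condition all $\mathcal I_j$ are empty, so the nonlinear pair condition holds for every model. For a linear model the two conditions are equivalent.

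**Theorem 7 (Identifiability–Sufficiency)** *A Gaussian model is identifiable among Gaussian models if the covariance condition holds and the nonlinear pair condition holds at every $j$.*

**Proof** Take an indistinguishable model and fix $j$. By the covariance condition, $j\in\mathcal U_k$ for some $k$. For every such $k$, Lemma 5 writes $\tilde F_j$ as a linear combination of the $F_i$ with $i\in\mathcal U_k$. The functions $F_1,\dots,F_n$ are linearly independent, since $F$ is onto. The combinations therefore coincide, and

$$\tilde F_j=r_jF_j+\sum_{i\in\mathcal I_j}r_iF_i .$$

On the $j$th coordinate axis this reads

$$t=r_jt-\sum_{i\in\mathcal I_j}r_if_{ij}(t).$$

The nonlinear pair condition forces $r_j=1$ and all other $r_i=0$. Hence $\tilde F=F$, and every $R$ in Equation 3 is the identity. The covariance condition now gives $\tilde\mu=\mu$ and $\tilde\Sigma=\Sigma$. ∎

### 3.2 Necessity

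The converse adapts the row perturbation of Hyttinen et al. (2012, Lemmas 13 and 14).

**Lemma 8 (Perturbation of the Model)** *If the nonlinear pair condition fails at $j$ for a Gaussian model, then some indistinguishable Gaussian model has a different equation for $x_j$. If the covariance condition fails for $\{i,j\}$, then some indistinguishable Gaussian model has a different $\Sigma_{ij}$.*

**Proof** In the first case, $\sum_{i\in\mathcal I_j}r_if_{ij}(t)=\lambda t$ for some $\lambda$ and some $r_i$ that are not all zero. For small $\delta\ne0$ put

$$\tilde F_j=(1+\delta\lambda)F_j+\delta\sum_{i\in\mathcal I_j}r_iF_i ,$$

and keep the other components. The term of $\tilde F_j$ that depends on $x_j$ is exactly $x_j$, so $\tilde F$ has the form required by Definition 1. It differs from $F$ because the $F_i$ are linearly independent.

Write $\tilde F=QF$ and set $\tilde{\mathbf e}=Q\mathbf e$. Whenever $j\in\mathcal U_k$ we have $\mathcal I_j\subseteq\mathcal U_k$. Thus $\tilde F_{\mathcal U}=Q_{\mathcal U\mathcal U}F_{\mathcal U}$ and $\tilde{\mathbf e}_{\mathcal U}=Q_{\mathcal U\mathcal U}\mathbf e_{\mathcal U}$, both for $\mathcal U=\mathcal V$ and for each $\mathcal U=\mathcal U_k$. The determinant of $Q_{\mathcal U\mathcal U}$ is $1$ or $1+\delta\lambda$. So the new model is solvable and indistinguishable from the old one.

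In the second case, $\Sigma_{ij}$ lies in no block $\Sigma_{\mathcal U_k\mathcal U_k}$. It can be changed slightly without affecting the data or positive definiteness. ∎

Together, Theorem 7 and Lemma 8 give our main result.

**Corollary 9 (Model Identifiability)** *A solvable Gaussian additive cyclic model with latent variables is identifiable among all such models if and only if the covariance condition holds for all pairs and the nonlinear pair condition holds at every variable. In particular, a set of experiments identifies all these models if and only if it satisfies the pair condition and the covariance condition.*

This contains the theorem of Hyttinen et al. (2012). Their theorem concerns covariance matrices only, so it is equivalent to its case of centered Gaussian $\mathbf e$ and $\mathbf c$. For linear models our condition is theirs, and small perturbations in Lemma 8 preserve linearity and weak stability. Even for a linear model the conclusion is now stronger, since nonlinear competitors are excluded too.

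Nonlinearity can also save experiments. Consider the confounded loop

$$x_1:=f_{12}(x_2)+e_1,\qquad x_2:=f_{21}(x_1)+e_2 .$$

By Corollary 9, passive observation alone identifies this Gaussian model if and only if neither edge function is linear. (The zero function counts as linear.) There are no exceptional correlations or exceptional nonlinear shapes.

### 3.3 Non-Gaussian Disturbances

The assumption on the disturbances cannot simply be deleted. Let $e_1,e_2,e_3$ be independent random signs, and consider

$$x_1:=x_2+e_1,\qquad x_2:=-x_1+e_2,\qquad x_3:=\theta(\cos2\pi x_1-\cos2\pi x_2)+e_3 .$$

This model is solvable for every set of experiments. Unless both $x_1$ and $x_2$ are intervened on, $x_1-x_2$ or $x_1+x_2$ is an integer, and the cosines cancel. Passive observation and all single-variable experiments satisfy both conditions of Definition 3, yet they leave $\theta$ undetermined.

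We give two non-Gaussian families in which this cannot happen. The first restricts the tails of the disturbances, and the second restricts the tails of the edges.

**Definition 10 (Two Nonparametric Families)**

*(a) A model is* Gaussian-tailed *if $\mathbf e$ is the sum of a nondegenerate Gaussian vector and an independent bounded vector with arbitrary distribution, all $f_{ji}'$ are bounded, and the Jacobian determinants of the maps in Definition 2 are bounded away from zero.*

*(b) A model is* locally nonlinear *if $\mathbf e$ has any distribution with full support, and each $f'_{ji}$ equals a constant $b_{ji}$ outside some bounded interval.*

None of the bounds or intervals needs to be known. Family (b) contains every weakly stable linear model whose disturbances have full support.

In both families, the experimental effects of the linear theory become curves. Let $\mathbf 1_l$ be the $l$th unit vector, and write $f_{\mathcal Ui}=(f_{ji})_{j\in\mathcal U}$.

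**Lemma 11 (Effect Curves)** *Let two indistinguishable models be both Gaussian-tailed or both locally nonlinear. There is a sequence $t_\nu\to\infty$ along which $F(t_\nu\mathbf 1_l)/t_\nu$ and $\tilde F(t_\nu\mathbf 1_l)/t_\nu$ converge, for all $l$, to the $l$th columns of invertible matrices $A$ and $\tilde A$. In every performed experiment, $A_{\mathcal U\mathcal U}$ and $\tilde A_{\mathcal U\mathcal U}$ are invertible and*

$$A_{\mathcal U\mathcal U}^{-1}f_{\mathcal Ui}(t)=\tilde A_{\mathcal U\mathcal U}^{-1}\tilde f_{\mathcal Ui}(t)\qquad\text{for all } i\in\mathcal J,\ t\in\mathbb R. \tag{4}$$

The proof, in Appendix C, uses the tails of the data. It is in the spirit of identification at infinity in econometrics (Chamberlain, 1986).

**Theorem 12 (Identifiability beyond Gaussian Disturbances)** *Fix either family of Definition 10. Every model in the family is identifiable within it if and only if the experiments satisfy the pair condition and the covariance condition.*

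**Proof** Both families contain the solvable linear Gaussian models, so Lemma 8 gives necessity.

For sufficiency, put $t=t_\nu$ in Equation 4, divide by $t_\nu$ and pass to the limit. This gives $A_{\mathcal U\mathcal U}^{-1}A_{\mathcal U\mathcal J}=\tilde A_{\mathcal U\mathcal U}^{-1}\tilde A_{\mathcal U\mathcal J}$. Hence, whenever $j\in\mathcal U_k$, row $j$ of $\tilde A$ is a combination of the rows of $A$ indexed by $\mathcal U_k$. The rows of $A$ are independent, so by the pair condition it is a multiple of row $j$ of $A$. Both matrices have unit diagonal, and so $\tilde A=A$.

Equation 4 and the pair condition now give $\tilde f_{ji}=f_{ji}$ for all $i\ne j$. Equation 2 then determines the distribution of each $\mathbf e_{\mathcal U_k}$. By the covariance condition, these determine $\mu$ and $\Sigma$. ∎

If passive observation is among the experiments, the proof recovers the whole distribution of $\mathbf e$.

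## 4. Learning Method

The LLC algorithm of Hyttinen et al. (2012) solves equations that are linear in the unknown coefficients. Their analogues here are linear in the unknown functions, as in nonparametric instrumental variable regression (Newey and Powell, 2003).

Assume the pair condition. For each ordered pair $(i,j)$, choose an experiment with $i\in\mathcal J$ and $j\in\mathcal U$. Let $E_t$ denote expectation in that experiment when $c_i=t$ and the other intervened variables are zero. Averaging Equation 1 gives

$$f_{ji}(t)=(E_t-E_0)\Big[x_j-\sum_{l\in\mathcal U\setminus\{j\}}f_{jl}(x_l)\Big]. \tag{5}$$

**Algorithm 1.** Start with all edge functions equal to zero. In each round, update them simultaneously by evaluating the right-hand side of Equation 5 at the current functions.

The algorithm uses exact expectations. When feedback is moderate it converges, with no assumption on the support or shape of the disturbance distribution.

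**Proposition 13 (Convergence)** *Suppose that $|f_{ji}'|\le L_{ji}$ for a nonnegative matrix $L$ of spectral radius $\rho<1/2$, and put $N=L+L^2+\cdots$. After $\nu$ rounds, the error in $f_{ji}$ vanishes at zero and has Lipschitz constant at most $(LN^\nu)_{ji}$. This bound tends to zero geometrically.*

The proof is in Appendix D. For an acyclic model with bounded slopes of any size, $L$ can be taken nilpotent, and the algorithm is exact after at most $n$ rounds.

## 5. Extensions

Lemma 4 makes no use of the fact that $x_j$ enters its own equation linearly. We may therefore allow unknown link functions,

$$h_j(x_j)=\sum_{i\ne j}f_{ji}(x_i)+e_j ,$$

where $h_j$ is an increasing $C^1$ diffeomorphism of $\mathbb R$, normalized by $h_j(0)=0$ and $h_j'(0)=1$. The disturbance then acts on $x_j$ nonadditively. For solvable Gaussian models of this form, Lemma 5 holds with the same proof. The pair condition gives $\tilde F_j=r_jF_j$, and the normalization gives $r_j=1$. So the pair and covariance conditions identify the links as well.

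For Gaussian models, these two conditions also suffice when the support of each $\mathbf c$ only contains a neighborhood of zero. Equation 3 then holds for small $\mathbf c$ and all $\mathbf y$. Apply the row argument of Theorem 12 to the Jacobians of $F$ and $\tilde F$ at the origin. It shows that they are equal, so every $R$ is the identity. Thus $\tilde f_{ji}=f_{ji}$ on all of $\mathbb R$ whenever $i,j\in\mathcal U_k$, which by the covariance condition covers every edge. Equation 3 gives $\mu$ and $\Sigma$ as before.

## 6. Conclusion

The experiments that identify linear cyclic models with latent variables also identify models with an unknown function on every edge. With Gaussian disturbances this holds for every solvable model, and the nonlinear pair condition says exactly when fewer experiments will do. The pair and covariance conditions also remain necessary and sufficient for two families with nonparametric disturbances.

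The results concern population distributions, and they assume that the contributions of different parents add. We have not settled whether the pair condition suffices when the edge functions and a full-support disturbance distribution are both unrestricted.

## Appendix A. An Auxiliary Lemma on Exponentials

To prove Lemma 4, we must separate the Gaussian exponent from the Jacobian determinant. We use two published results.

* **Ax (1971).** If $\eta_1,\dots,\eta_q\in\mathbb C[[\tau]]$ have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(\eta_1,\dots,\eta_q,e^{\eta_1},\dots,e^{\eta_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.
* **Analytic stratification** (see Bierstone and Milman, 1988). The zero set of a real analytic function on a Euclidean space is a countable union of connected real analytic submanifolds.

**Lemma 14 (Separation)** *Let $u,v,a,p,b,q$ be continuous maps from $\mathbb R$ to Euclidean spaces, with $u(0)=0$ and $v(0)=0$. Suppose that for all $s,t$,*

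$$a(s)\cdot p(t)=e^{u(s)\cdot v(t)}\;b(s)\cdot q(t)\qquad\text{and}\qquad b(s)\cdot q(t)\ne0 .$$

*Then $u(s)\cdot v(t)=0$ for all $s,t$.*

**Proof** Let $Y$ be the set of triples of vectors $(V,P,Q)$ such that

$$a(s)\cdot P-e^{u(s)\cdot V}\,b(s)\cdot Q=0\qquad\text{for all }s .$$

By continuity, rational $s$ suffice. The sum of the squares of these countably many entire functions, with sufficiently small positive weights, is entire. So $Y$ is the zero set of a real analytic function. It contains all the points $y(t)=(v(t),p(t),q(t))$.

Suppose that $u(s_0)\cdot v(t_0)\ne0$. The linear function $\ell=u(s_0)\cdot V$ then takes uncountably many values at the points $y(t)$. Hence some connected analytic submanifold contained in $Y$ has two such points with different values of $\ell$. Call one of them $y(t_1)$. By the identity theorem, $\ell$ is not constant on any neighborhood of $y(t_1)$ in this submanifold. So there is an analytic arc $(V(\tau),P(\tau),Q(\tau))$ in $Y$, passing through $y(t_1)$ at $\tau=0$, along which $\ell$ is not constant.

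Put $\eta_s(\tau)=u(s)\cdot(V(\tau)-V(0))$. Then

$$e^{\eta_s(\tau)}=e^{-u(s)\cdot V(0)}\,\frac{a(s)\cdot P(\tau)}{b(s)\cdot Q(\tau)},$$

and the denominator is nonzero at $\tau=0$. All the power series $\eta_s$ and $e^{\eta_s}$ therefore lie in the field generated over $\mathbb C$ by the finitely many coordinates of the arc. By Ax's theorem, the $\eta_s$ span a finite-dimensional space over $\mathbb Q$. In particular, there are only countably many distinct $\eta_s$.

For fixed $\tau$, the continuous function $s\mapsto\eta_s(\tau)$ thus has countable range, so it is constant. Since $\eta_0=0$, we get $\eta_{s_0}=0$. This contradicts the choice of the arc. ∎

## Appendix B. Proof of Lemma 4 (Gaussian Rigidity)

Equip $\mathbb R^m\times\mathbb R^m$ with the nondegenerate bilinear form

$$\langle(z,\tilde z),(y,\tilde y)\rangle=z\cdot y-\tilde z\cdot\tilde y .$$

Orthogonality of subspaces refers to this form. A subspace is *null* if the form vanishes on it. A null subspace is the graph of a linear isometry between two subspaces of $\mathbb R^m$.

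Let $w=(Z,\tilde Z)$, and let $W_l$ be the span of the increments of $w$ in the coordinate $x_l$. We have $w(\mathbf x)-w(\mathbf 0)\in\sum_lW_l$ and $E\,w(\mathbf x)=0$, so $w(\mathbf 0)\in\sum_lW_l$. We may therefore write

$$w(\mathbf x)=\sum_lw_l(x_l),\qquad w_l(t)=(Z_l(t),\tilde Z_l(t))\in W_l .$$

The derivatives $w_l'(t)$ span $W_l$. Our aim is to show that $\sum_lW_l$ is null.

### B.1 The Spaces $W_l$ Are Mutually Orthogonal

The two expressions for the density of $\mathbf x$ are continuous, so they agree everywhere:

$$|\det DZ(\mathbf x)|=e^{\langle w(\mathbf x),w(\mathbf x)\rangle/2}\,|\det D\tilde Z(\mathbf x)|. \tag{6}$$

Fix $l\ne k$ and take $\mathbf x=s\mathbf 1_l+t\mathbf 1_k$. The exponent equals

$$\langle w_l(s)-w_l(0),\,w_k(t)-w_k(0)\rangle$$

plus a function of $s$ and a function of $t$. Each determinant has constant sign and is bilinear in its columns $l$ and $k$, which depend only on $s$ and only on $t$, respectively. Absorb the two one-variable exponential factors into the determinant on the right. Equation 6 then has the form of Lemma 14, so the displayed term vanishes. Thus $W_l\perp W_k$.

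### B.2 Each $W_l$ Is Null or Indefinite

We use Gaussian integration by parts (Stein, 1981). Fix $s<t$ and let $\chi$ clip its argument to $[s,t]$. Regard $\mathbf x$ as a function of $z=Z(\mathbf x)$, and consider the vector field $X(z)=Z_l(\chi(x_l))$. It is bounded and locally Lipschitz. Since $\nabla_zx_l\cdot Z_l'(x_l)=((DZ)^{-1}DZ)_{ll}=1$, its divergence is almost everywhere the indicator of $\{s<x_l<t\}$. Integrating by parts with a cutoff and then removing the cutoff gives

$$E\big[Z_l(\chi(x_l))\cdot Z(\mathbf x)\big]=\Pr(s<x_l<t).$$

The same identity holds for $\tilde Z$. Subtracting, and using Section B.1,

$$E\big\langle w_l(\chi(x_l)),\,w_l(x_l)\big\rangle=0. \tag{7}$$

Suppose that the form is semidefinite and nonzero on $W_l$. Then $\langle a,b\rangle=\pm\,Ta\cdot Tb$ on $W_l$, for a linear map $T$ onto some $\mathbb R^d$ with $d\ge1$. Put $\psi=Tw_l$. Each coordinate of $\psi(x_l)$ equals $\langle a,w(\mathbf x)\rangle$ for some $a\in W_l$, so $E|\psi(x_l)|^2<\infty$. Equation 7 and the Cauchy–Schwarz inequality give

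$$E\big[|\psi(x_l)|^2;\,s<x_l<t\big]\le\big(E|\psi(x_l)|^2\big)^{1/2}\Big(|\psi(s)|\Pr(x_l\le s)^{1/2}+|\psi(t)|\Pr(x_l\ge t)^{1/2}\Big).$$

The variable $x_l$ has a continuous distribution with full support. If $|\psi(t)|^2\Pr(x_l\ge t)\ge\varepsilon>0$ for all large $t$, then $E|\psi(x_l)|^2\ge\varepsilon\int_0^{\delta}du/u=\infty$ for some $\delta>0$. Hence this product tends to zero along some sequence $t\to\infty$. The same holds for the lower tail.

Passing to the limit gives $E|\psi(x_l)|^2=0$, so $\psi\equiv0$ and $T$ vanishes on $W_l$. This is a contradiction. Each $W_l$ is therefore either null or contains a hyperbolic plane, that is, a plane of signature $(1,1)$.

### B.3 Removing the Null Spaces

Renumber the coordinates so that $W_1,\dots,W_r$ contain hyperbolic planes $H_1,\dots,H_r$ and the other $W_l$ are null. Put $H=H_1\oplus\dots\oplus H_r$ and $W_0=\sum_{l>r}W_l$.

The space $W_0$ is null. It has dimension at least $m-r$, because the columns of $DZ$ are independent. Also $H\oplus W_0\subseteq W_0^\perp$, which gives $2r+\dim W_0\le2m-\dim W_0$. It follows that

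$$\dim W_0=m-r,\qquad W_0^\perp=H\oplus W_0 .$$

For $l\le r$, the space $W_l$ is orthogonal to $W_0$ and to the other planes, so $W_l\subseteq H_l\oplus W_0$.

If $r=0$, then $w$ takes values in a null space of dimension $m$. This is the graph of an orthogonal matrix, and the lemma follows. We now assume $r\ge1$ and derive a contradiction.

Apply orthogonal matrices to $Z$ and $\tilde Z$ so that $W_0=\{((0,y),(0,y)):y\in\mathbb R^{m-r}\}$. The first $r$ components of $Z$ then depend only on $x_1,\dots,x_r$, and define an additive map of $\mathbb R^r$. This map is onto, and its Jacobian is invertible because $DZ$ is block triangular.

It is also injective. Each of its fibers is discrete. The product of such a fiber with $\mathbb R^{m-r}$ is the preimage under $Z$ of an affine subspace, so it is connected, and the fiber is a single point. The same reasoning applies to $\tilde Z$.

The two reduced maps satisfy the hypotheses of the lemma. Discarding the last $m-r$ components of $z$ and $\tilde z$ preserves the form on $W_0^\perp$, and its kernel there is $W_0$. We may therefore assume that $r=m$ and that $\mathbb R^{2m}$ is the orthogonal sum of the hyperbolic planes $W_l$.

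### B.4 Hyperbolic Planes Force a Triangular Structure

Choose coordinates $(\alpha_l,\beta_l)$ on $W_l$ in which the quadratic form is $\alpha\cdot\beta$. Write $w_l(t)=(\alpha_l(t),\beta_l(t))$.

The subspace $\{\tilde z=0\}$ is positive definite and has dimension $m$. It is therefore a graph $\{\beta=M\alpha\}$, where $\alpha^TM\alpha>0$ for $\alpha\ne0$. In particular, all principal minors of $M$ are positive. Its orthogonal complement $\{z=0\}$ is $\{\beta=-M^T\alpha\}$. Up to invertible linear maps, $Z$ and $\tilde Z$ are thus

$$\mathbf x\mapsto M^T\alpha(\mathbf x)+\beta(\mathbf x)\qquad\text{and}\qquad\mathbf x\mapsto M\alpha(\mathbf x)-\beta(\mathbf x). \tag{8}$$

The derivative $w_l'$ is continuous, never vanishes, and spans a plane. So the slope $u_l=\beta_l'/\alpha_l'$ takes all values in some open interval. At a point with finite slopes $u=(u_1,\dots,u_m)$, the ratio of the Jacobian determinants of the two maps in Equation 8 is

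$$g(u)=\frac{\det(M+\operatorname{diag}u)}{\det(M-\operatorname{diag}u)} .$$

By Equation 6, this ratio is a nonzero constant times $\prod_le^{\alpha_l(x_l)\beta_l(x_l)/2}$. Choosing one $x_l$ for each slope shows that, on an open box, $g$ is a product of nonvanishing functions of one variable each. These factors are, up to constants, restrictions of $g$ to coordinate lines, so they are rational. Hence $g(u)=\prod_lg_l(u_l)$ as an identity of rational functions.

As a function of $u_l$,

$$g(u)=\frac{a+bu_l}{\tilde a-\tilde bu_l},$$

where $a,b,\tilde a,\tilde b$ are the polynomials in the other coordinates obtained by expanding the two determinants. When those coordinates are near zero, all four are close to principal minors of $M$ (the empty minor being $1$), and so are positive. The zero at $u_l=-a/b$ is then not cancelled by the denominator. It must be the zero of $g_l$, which does not depend on the other coordinates. So $a=\gamma_lb$ for a constant $\gamma_l$, and $u_l+\gamma_l$ divides $\det(M+\operatorname{diag}u)$.

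This holds for every $l$, and therefore

$$\det(M+\operatorname{diag}u)=\prod_l(u_l+\gamma_l).$$

Comparing coefficients shows that each principal minor of $M$ is the product of its diagonal entries.

Consider the directed graph of the nonzero off-diagonal entries of $M$. If it had a cycle, a shortest cycle would have no further edges among its vertices. The principal minor on those vertices would then differ from the product of its diagonal entries by a nonzero term. So the graph is acyclic, and after renumbering $M$ is triangular.

### B.5 The Contradiction

Both maps in Equation 8 are now triangular. Their diagonal terms are

$$y_l=M_{ll}\alpha_l+\beta_l\qquad\text{and}\qquad\tilde y_l=M_{ll}\alpha_l-\beta_l .$$

These have nonvanishing derivatives, because the Jacobians are invertible. Solving each triangular system one coordinate at a time shows that they are also onto $\mathbb R$.

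Vary only $x_1$ in Equation 6, and use $y_1^2-\tilde y_1^2=4M_{11}\alpha_1\beta_1$. For some constant $\kappa>0$ we obtain

$$|y_1'(t)|\,e^{-y_1(t)^2/(8M_{11})}=\kappa\,|\tilde y_1'(t)|\,e^{-\tilde y_1(t)^2/(8M_{11})}.$$

Integration over $\mathbb R$ gives $\kappa=1$. Integration over $(-\infty,t]$ then gives $\tilde y_1\equiv y_1$ or $\tilde y_1\equiv-y_1$. Thus $\beta_1\equiv0$ or $\alpha_1\equiv0$, which contradicts the fact that $w_1'$ spans a plane. Hence $r=0$. ∎

## Appendix C. Proof of Lemma 11 (Effect Curves)

### C.1 Gaussian-Tailed Models

The slopes are bounded, so a common sequence $t_\nu$ exists by compactness. By multilinearity, $\det A_{\mathcal U\mathcal U}$ is the limit of the averages of $\det D_{\mathbf y}F_{\mathcal U}$ over the cubes $[0,t_\nu]^{\mathcal U}$. That determinant has constant sign and is bounded away from zero. So $A$ and each $A_{\mathcal U_k\mathcal U_k}$ are invertible, and the same holds for $\tilde A$.

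Fix an experiment. Write $\mathbf e_{\mathcal U}$ as a centered Gaussian vector with precision matrix $\Lambda$ plus an independent bounded vector $\xi$. Its density $p$ satisfies

$$\nabla\log p(z)=-\Lambda\big(z-E[\xi\mid\mathbf e_{\mathcal U}=z]\big)=-\Lambda z+O(1).$$

Hence, for each fixed vector $a$,

$$\log p(z)=-\tfrac12z^T\Lambda z+O(1+|z|),\qquad \log p(z-a)-\log p(z)=a^T\Lambda z+O(1). \tag{9}$$

The two models give the same continuous density to $P_k^{\mathbf c}$. So

$$\log p(F_{\mathcal U}(\mathbf c,\mathbf y))-\log\tilde p(\tilde F_{\mathcal U}(\mathbf c,\mathbf y))=\log\left|\frac{\det D_{\mathbf y}\tilde F_{\mathcal U}}{\det D_{\mathbf y}F_{\mathcal U}}\right| . \tag{10}$$

The right-hand side is bounded and does not depend on $\mathbf c$.

First take $\mathbf c=\mathbf 0$, with $\mathbf y=t_\nu\mathbf 1_l$ or $\mathbf y=t_\nu(\mathbf 1_l+\mathbf 1_{l'})$ for distinct $l,l'\in\mathcal U$. Divide Equation 10 by $t_\nu^2$ and use the first part of Equation 9. In the limit,

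$$A_{\mathcal U\mathcal U}^T\Lambda A_{\mathcal U\mathcal U}=\tilde A_{\mathcal U\mathcal U}^T\tilde\Lambda\tilde A_{\mathcal U\mathcal U}=:\Theta .$$

Next take $\mathbf y=t_\nu\mathbf 1_l$, and subtract Equation 10 at $\mathbf c=\mathbf 0$ from Equation 10 at $\mathbf c=t\mathbf 1_i$. Divide by $t_\nu$ and use the second part of Equation 9. Doing this for all $l\in\mathcal U$ gives

$$A_{\mathcal U\mathcal U}^T\Lambda f_{\mathcal Ui}(t)=\tilde A_{\mathcal U\mathcal U}^T\tilde\Lambda\tilde f_{\mathcal Ui}(t).$$

Multiplying by $\Theta^{-1}$ yields Equation 4.

### C.2 Locally Nonlinear Models

Any sequence $t_\nu\to\infty$ gives $A=I-B$. This is the Jacobian of $F$ wherever all coordinates are large in absolute value, so solvability gives the required invertibility. The same holds for $\tilde A$.

Fix an experiment, $i\in\mathcal J$ and $t$, and put $\mathbf c=t\mathbf 1_i$. Let $d$ and $\tilde d$ be the two sides of Equation 4. If all coordinates of $\mathbf y$ are large enough in absolute value, then

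$$F_{\mathcal U}(\mathbf c,\mathbf y+d)=F_{\mathcal U}(\mathbf 0,\mathbf y)+A_{\mathcal U\mathcal U}d-f_{\mathcal Ui}(t)=F_{\mathcal U}(\mathbf 0,\mathbf y).$$

So $P_k^{\mathbf c}(S+d)=P_k^{\mathbf 0}(S)$ for every Borel set $S$ of such points. The competing model gives the same statement with $\tilde d$ in place of $d$.

Put $\Delta=d-\tilde d$, and choose signs $\sigma_l\in\{-1,1\}$ with $\sigma_l\Delta_l\ge0$. Let $S=\{\mathbf y:\sigma_ly_l>C\text{ for all }l\}$, with $C$ large. Then $S+\Delta\subseteq S$, and

$$P_k^{\mathbf 0}(S+\Delta)=P_k^{\mathbf c}(S+\Delta+\tilde d)=P_k^{\mathbf c}(S+d)=P_k^{\mathbf 0}(S).$$

Thus $S\setminus(S+\Delta)$ has probability zero. If $\Delta\ne0$, this set has nonempty interior, which is impossible because $P_k^{\mathbf 0}$ has full support. Hence $d=\tilde d$. ∎

## Appendix D. Proof of Proposition 13 (Convergence)

In the experiment chosen for $(i,j)$, solve Equation 2 for $\mathbf c=t\mathbf 1_i$ and for $\mathbf c=s\mathbf 1_i$, using the same $\mathbf e$. Let $d\in\mathbb R^n$ be the vector of absolute differences between the two solutions. Componentwise, $d\le Ld+|t-s|\mathbf 1_i$. Since $(I-L)^{-1}=I+N$ is nonnegative, it follows that $d_l\le N_{li}|t-s|$ for $l\ne i$.

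The same kind of bound shows that $|\mathbf x|$ grows at most linearly in $|\mathbf e|$ and $|t|$. Lipschitz functions of $\mathbf x$ are therefore integrable.

The true edge functions satisfy Equation 5. Suppose that the current error in each $f_{jl}$ has Lipschitz constant at most $C_{jl}$. By the bound on $d$, the updated error in $f_{ji}$ has Lipschitz constant at most $\sum_lC_{jl}N_{li}$, and it vanishes at zero. Initially we can take $C=L$, which gives the bound $LN^\nu$. The spectral radius of $N$ is at most $\rho/(1-\rho)<1$. ∎
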